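\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\Omega}
\newcommand{\w}{\omega}
\newcommand{\Paths}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Strength of the Path-Based Relaxation for
Maximum-Reliability Stochastic Network Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two relaxations of the maximum-reliability stochastic network
interdiction problem (SNIP). Towle and Luedtke proved that convexifying the
reliability of each path separately gives a bound at least as strong as the
linear programming relaxation of the deterministic equivalent formulation
(DEF). Their proof studies optimal primal and dual solutions of the
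second-stage problem. We give a shorter proof by writing down a feasible
solution: each node is labeled with the largest convexified reliability of a
path from that node to the destination. One chain of inequalities verifies all
of the arc constraints. The proof does not use duality, and it allows directed
cycles and interdicted evasion probabilities equal to zero.

\medskip
\noindent\textbf{Keywords.} Network interdiction; integer programming;
convex envelopes; relaxation strength
\end{abstract}

\section{Introduction}

In network interdiction, one player spends a limited budget on a network to
obstruct a second player who then uses it. The maximum-reliability stochastic
network interdiction problem (SNIP) of Pan et~al.\ \cite{pan2003} is a model of
this kind. A defender places sensors on arcs. An attacker with a random origin
and destination then takes the route most likely to escape detection, and the
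defender wants the probability of escape to be small.

Morton et~al.\ \cite{morton2007} model SNIP by a deterministic equivalent
formulation (DEF) with constraints on individual arcs, and Pan and Morton
\cite{pan2008} tighten its coefficients. Towle and Luedtke \cite{towle2018}
instead impose one constraint per path. Their main theorem says that if each
path constraint is replaced by its convex hull, the result is at least as
strong as the linear programming (LP) relaxation of the DEF. Their proof, which
rests on LP duality, is the only earlier one we know.

We give a direct proof of this theorem. It combines three standard ideas. The
first is that optimal path values satisfy the arc inequalities of a path
problem, because a path can be extended by an arc \cite[Chapter~5]{ahuja1993}.
The second is McCormick's pair of lower bounds on a product
\cite{mccormick1976}. The third is that the convex envelope of a function is
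its largest convex underestimator. Our contribution is the observation that the
extension argument still works after every path reliability has been replaced
by its convex envelope.

Related ideas appear in other settings. De Lima et~al.\
\cite[Section~4.1]{delima2021} use node labels to turn dual solutions of path
flow models into dual solutions of arc flow models. Sullivan et~al.\
\cite{sullivan2014} describe a convex hull for deterministic interdiction on
bipartite networks. Pacheco et~al.\ \cite{pacheco2026} derive cuts for bilevel
shortest-path problems from an envelope of the follower's optimal value. The
last two papers convexify after optimizing over paths, whereas the relaxation
considered here convexifies one path at a time.

Section~\ref{sec:existing} gives the two relaxations and states the theorem.
Section~\ref{sec:proof} contains the proof, which does not rely on any result
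of \cite{towle2018}.

\section{Problem statement and existing results}\label{sec:existing}

Consider a finite directed graph with nodes $N$ and arcs $A$. A sensor can be
placed on an arc $a$ of a given set $D \subseteq A$ at cost $c_a > 0$, and the
budget is $b > 0$. The vector $x \in \{0,1\}^D$ records the placement. The
attacker evades detection on arc $a$ with probability $r_a \in (0,1]$ if it has
no sensor, and with probability $q_a \in [0,r_a)$ if it has one. For
$a \in A \setminus D$ we put $q_a \coloneqq r_a$ and $x_a \coloneqq 0$.

Write $\Paths_{it}$ for the set of simple $i$--$t$ paths, viewed as sets of
arcs, so that $\Paths_{tt} = \{\emptyset\}$. Each scenario $\w = (s,t) \in \W$
is an origin--destination pair with probability $p_\w > 0$ and
$\Paths_{st} \neq \emptyset$. The reliability of a path $P$ is
\begin{equation}\label{eq:h}
  h_P(x) \coloneqq \prod_{a \in P} \bigl[ r_a - (r_a - q_a) x_a \bigr],
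  \qquad x \in \{0,1\}^D,
\end{equation}
where every factor lies in $[0,1]$. SNIP asks for a placement within the budget
that minimizes
$\sum_{\w = (s,t) \in \W} p_\w \max_{P \in \Paths_{st}} h_P(x)$. Throughout, a
maximum over an empty set of paths is $0$.

\subsection{Deterministic equivalent formulation}

Let $u_j^t \coloneqq \max\{ h_P(0) \colon P \in \Paths_{jt} \}$ be the best
reliability from $j$ to $t$ in the absence of sensors. Thus
$h_P(x) \leq u_j^t$ for all $P \in \Paths_{jt}$ and $x \in \{0,1\}^D$. The DEF
of Pan and Morton \cite{pan2008} has the LP relaxation
\begin{subequations}\label{eq:def}
\begin{alignat}{2}
  \min_{x \in [0,1]^D,\ \pi} \quad
    & \sum_{\w = (s,t) \in \W} p_\w \pi_s^\w && \\
  \text{s.t.} \quad
    & \sum_{a \in D} c_a x_a \leq b && \\
    & \pi_i^\w \geq q_a \pi_j^\w,
      && a = (i,j) \in A,\ \w \in \W \label{eq:arcq} \\
    & \pi_i^\w \geq r_a \pi_j^\w - (r_a - q_a) u_j^t x_a, \qquad
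      && a = (i,j) \in A,\ \w = (s,t) \in \W \label{eq:arcr} \\
    & \pi_t^\w = 1,
      && \w = (s,t) \in \W. \label{eq:dest}
\end{alignat}
\end{subequations}
For $a \notin D$, both \eqref{eq:arcq} and \eqref{eq:arcr} read
$\pi_i^\w \geq r_a \pi_j^\w$. Hence \eqref{eq:def} is exactly formulation~(4)
of \cite{towle2018} with integrality dropped.

\subsection{Path-based formulation}

For a path $P$, let
$H_P \coloneqq \{ (x,\theta) \in \{0,1\}^D \times \R \colon \theta \geq h_P(x) \}$.
The path-based relaxation is
\begin{equation}\label{eq:path}
\begin{aligned}
  \min_{x \in [0,1]^D,\ \pi} \quad
    & \sum_{\w = (s,t) \in \W} p_\w \pi_s^t \\
  \text{s.t.} \quad
    & \sum_{a \in D} c_a x_a \leq b \\
    & (x, \pi_s^t) \in \conv(H_P), \qquad P \in \Paths_{st},\ (s,t) \in \W.
\end{aligned}
\end{equation}

\begin{theorem}[{Towle and Luedtke \cite[Theorem~1]{towle2018}}]\label{thm:main}
If $(\bar{x},\bar{\pi})$ is feasible to \eqref{eq:path}, then there is a
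$\hat{\pi}$ for which $(\bar{x},\hat{\pi})$ is feasible to \eqref{eq:def} and
\[
  \sum_{\w = (s,t) \in \W} p_\w \hat{\pi}_s^\w
  \leq \sum_{\w = (s,t) \in \W} p_\w \bar{\pi}_s^t .
\]
\end{theorem}

The statement in \cite{towle2018} speaks of feasibility to the DEF. As
$\bar{x}$ can be fractional, this means its LP relaxation, which is also what
is proved there.

The original proof fixes $\bar{x}$ and a scenario $(s,t)$. It constructs
feasible points of the second-stage LP and of its dual to obtain an optimal
primal--dual pair, and then treats two cases. If some $s$--$t$ path has a tight
constraint on every arc, it argues that the other arcs can be discarded and
that the remaining system is, for binary $x$, an extended formulation of $H_P$.
It then compares projections. If there is no such path, it uses complementary
slackness and the flow structure of the dual to conclude that the optimal value
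is zero. None of these steps is needed below.

\section{Node labels from convex envelopes}\label{sec:proof}

\begin{definition}[{E.g., \cite[Section~3.1.1]{dughmi2009}}]\label{def:env}
The convex envelope (or convex closure) $g_P$ of $h_P$ is the largest convex
function on $[0,1]^D$ that is at most $h_P$ on $\{0,1\}^D$.
\end{definition}

The largest such function exists, since the pointwise supremum of all of them
is again one. We have $g_P \geq 0$ because the zero function qualifies, and
$g_P \leq 1$ by convexity. For the empty path the constant $1$ qualifies, so
$g_\emptyset = 1$.

The next lemma supplies the vector $\hat{\pi}$ of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:labels}
Fix $\bar{x} \in [0,1]^D$ and $\w = (s,t) \in \W$. The labels
\begin{equation}\label{eq:labels}
  \hat{\pi}_i^\w \coloneqq \max\{ g_P(\bar{x}) \colon P \in \Paths_{it} \},
  \qquad i \in N,
\end{equation}
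satisfy \eqref{eq:arcq}--\eqref{eq:dest} with $x = \bar{x}$.
\end{lemma}

\begin{proof}
The labels are nonnegative, and $\hat{\pi}_t^\w = g_\emptyset(\bar{x}) = 1$.
Let $a = (i,j) \in A$. If $\Paths_{jt}$ is empty, then $\hat{\pi}_j^\w = 0$ and
both constraints for $a$ hold. Otherwise, choose $P \in \Paths_{jt}$ with
$g_P(\bar{x}) = \hat{\pi}_j^\w$. The arc $a$ followed by $P$ is an $i$--$t$
walk, so it contains a path $Q \in \Paths_{it}$. For every $x \in \{0,1\}^D$,
\begin{align*}
  h_Q(x) &\geq \bigl[ r_a - (r_a - q_a) x_a \bigr] h_P(x) \\
         &\geq \bigl[ r_a - (r_a - q_a) x_a \bigr] g_P(x) \\
         &\geq \max\bigl\{ q_a g_P(x),\ r_a g_P(x) - (r_a - q_a) u_j^t x_a \bigr\}.
\end{align*}
The first inequality holds because deleting factors in $[0,1]$ cannot decrease
the product. The other two use $0 \leq g_P(x) \leq h_P(x) \leq u_j^t$ and
$0 \leq x_a \leq 1$.

Since $q_a, r_a \geq 0$, the last expression is a convex function of $x$ on
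$[0,1]^D$. By Definition~\ref{def:env}, it is at most $g_Q$ on all of
$[0,1]^D$. Evaluating at $\bar{x}$ gives
\[
  \hat{\pi}_i^\w \geq g_Q(\bar{x}) \geq
  \max\bigl\{ q_a \hat{\pi}_j^\w,\
              r_a \hat{\pi}_j^\w - (r_a - q_a) u_j^t \bar{x}_a \bigr\}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $\hat{\pi}$ by \eqref{eq:labels}. The two relaxations have the same
budget constraint, so $(\bar{x},\hat{\pi})$ is feasible to \eqref{eq:def} by
Lemma~\ref{lem:labels}. Let $\w = (s,t) \in \W$ and $P \in \Paths_{st}$. The
epigraph of $g_P$ is convex and contains $H_P$, so it contains the point
$(\bar{x},\bar{\pi}_s^t) \in \conv(H_P)$. That is,
$g_P(\bar{x}) \leq \bar{\pi}_s^t$. Maximizing over $P$ gives
$\hat{\pi}_s^\w \leq \bar{\pi}_s^t$, and summing with weights $p_\w$ completes
the proof.
\end{proof}

The comparison $\hat{\pi}_s^\w \leq \bar{\pi}_s^t$ holds in each scenario
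separately, which recovers \cite[Lemma~1]{towle2018}. In addition, the labels
\eqref{eq:labels} depend on a scenario only through its destination. They are
therefore feasible, as they stand, to the LP relaxation of the compact DEF of
\cite[Section~3]{towle2018}, in which scenarios with a common destination share
their variables. The theorem thus holds for that formulation too, without the
conversion in \cite[Proposition~1]{towle2018}.

\section{Conclusion}

We have proved the theorem of Towle and Luedtke in full generality by
exhibiting the solution \eqref{eq:labels}. The proof also shows why the theorem
holds. Each arc constraint of the DEF bounds the label of the tail by an affine
function of $x$ and the label of the head, and the head label has a nonnegative
coefficient. Such a bound preserves convexity, so it passes from path
reliabilities to their convex envelopes.

\end{document}
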